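\documentclass[12pt,leqno,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathtools,bm}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\bfp}{\mathbf{p}}
\newcommand{\bfq}{\mathbf{q}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\bfB}{\mathbf{B}}
\newcommand{\bfG}{\mathbf{G}}
\newcommand{\bfJ}{\mathbf{J}}
\newcommand{\bfM}{\mathbf{M}}
\newcommand{\bfU}{\mathbf{U}}
\newcommand{\bfW}{\mathbf{W}}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\bfY}{\mathbf{Y}}
\newcommand{\bfZ}{\mathbf{Z}}
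\newcommand{\Lam}{\bm{\Lambda}}
\newcommand{\sP}{\operatorname{P}}
\newcommand{\dW}{d_{\mathcal{W}_1}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\lip}[1]{\lVert #1\rVert_{\operatorname{Lip}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[SGD with momentum and Langevin diffusion: a short proof]
{A short proof of the error estimates between SGD with momentum and
underdamped Langevin diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Guillin, Wang, Xu and Yang bounded, uniformly in time, the $1$-Wasserstein and
total variation distances between stochastic gradient descent with momentum and
the underdamped Langevin diffusion. We give a short, self-contained proof of
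both bounds, in which explicit Girsanov shifts replace the Malliavin calculus.
The assumptions are weaker, and from time $1$ onwards the total variation bound
improves from $d^4(\sqrt{\eta_n}+N^{-1/2})$ to $\sqrt{d\eta_n}$, where $d$ is
the dimension, $\eta_n$ the step size and $N$ the batch size. At small times the
original total variation statement needs a correction, which we supply.

\smallskip
\noindent\textbf{Keywords}: SGD with momentum, underdamped Langevin diffusion,
$1$-Wasserstein distance, total variation distance, Girsanov's theorem.

\noindent\textbf{MSC2020 subject classification}: 60H35, 60J20, 65C30.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Consider the problem of minimizing an expected loss
\[
  f(\bfx)=\E F(\bfx,\xi),\qquad \bfx\in\R^d,
\]
when only independent samples $\xi_k^i$ of $\xi$ are available. At step $k$ the
gradient is estimated from a batch of size $N$ by
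$\bfG_k(\bfx)=N^{-1}\sum_{i=1}^N\nabla F(\bfx,\xi_k^i)$. Fix $\gamma,\beta>0$
and step sizes $\eta_k>0$, and put $t_k=\eta_1+\dots+\eta_k$, $t_0=0$. Noisy
stochastic gradient descent with momentum (SGDm) is the chain
$\bfy_k=(\bfm_k,\bfx_k)$ given by
\begin{equation}\label{eq:sgdm}
  \begin{dcases}
    \bfm_k=\bfm_{k-1}-\eta_k\big(\gamma\bfm_{k-1}+\bfG_k(\bfx_{k-1})\big)
      +\beta(\bfB_{t_k}-\bfB_{t_{k-1}}),\\
    \bfx_k=\bfx_{k-1}+\eta_k\bfm_{k-1},
  \end{dcases}
\end{equation}
where $\bfB$ is a standard Brownian motion in $\R^d$, independent of the
samples. Its continuous counterpart is the underdamped Langevin diffusion
$\bfY_t=(\bfM_t,\bfX_t)$,
\begin{equation}\label{eq:sde}
  \dd\bfM_t=-\big(\gamma\bfM_t+\nabla f(\bfX_t)\big)\dd t+\beta\dd\bfB_t,
  \qquad \dd\bfX_t=\bfM_t\dd t,
\end{equation}
started from the same point $\bfy_0\in\R^{2d}$. The two main theorems of
Guillin, Wang, Xu and Yang \cite{GWXY} compare the laws of $\bfy_n$ and
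$\bfY_{t_n}$. The purpose of this paper is to prove them more simply.

\subsection{Literature Review}
For a fixed initial point, \cite{GWXY} obtained the orders $\sqrt{d\eta_n}$ in
the $1$-Wasserstein distance and $d^4(\sqrt{\eta_n}+N^{-1/2})$ in total
variation. The method is to write the error as a sum of one-step errors (the
Lindeberg decomposition), to damp the early terms by Schuh's contraction theorem
\cite{Sch}, and, for total variation, to treat the late terms by Malliavin
calculus. Related strategies appear in \cite{BT,PP}. Most of the work in
\cite{GWXY} goes into the late terms, which require first and second Malliavin
derivatives of the chain and a lower bound on its Malliavin matrix outside
exceptional events. We know of no other proof of the total variation bound.
Wasserstein bounds for kinetic samplers can be found in \cite{DR,SW,PW}.

A different source of regularity is to steer a process along a prescribed path
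and pay for it with Girsanov's theorem. For degenerate diffusions, \cite{GW}
obtained gradient estimates in this way; see also \cite{Zha}. F.-Y.~Wang
\cite{Wan} moved the terminal point instead of the initial one, which leads to
shift Harnack inequalities, and \cite{AC} developed this in discrete time.
In \cite{CM,BCS}, deterministic difference trajectories are used to merge two
copies of a kinetic splitting scheme. Finally, \cite{ACZ} propagated local
errors of kinetic schemes in relative entropy, using that the error in position
is one order smaller than the error in momentum. The scheme \eqref{eq:sgdm}
lacks this property.

\subsection{Contributions and Methods}
We make three points.

(1) \emph{The main idea.} Over a time $s$, the diffusion turns a position error
$\varepsilon$ into a total variation error $\varepsilon s^{-3/2}$. Local position
errors of order $\eta^2$ are therefore harmless, because
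$\sum_{j\geqslant1}\eta^2(j\eta)^{-3/2}\leqslant C\sqrt\eta$. Just one part of the
local position error of \eqref{eq:sgdm} is larger, namely
\[
  \bfJ_k=\beta\int_{t_{k-1}}^{t_k}(\bfB_t-\bfB_{t_{k-1}})\dd t,
\]
which has order $\eta_k^{3/2}$. But $\bfJ_k$ is independent of $\bfy_{k-1}$.
Once we condition on the noise of step $k$, it is a \emph{constant} translation
of $\bfx_{k-1}$. A constant translation can be produced by adding a tent function
to the earlier momenta, and Girsanov's theorem bounds its cost. This is
Lemma~\ref{lem:shift}. Together with a short argument for the last step, it
replaces Lemmas 3.8--3.13 of \cite{GWXY}.

(2) \emph{What is gained.} We differentiate neither the chain nor the flow, and
use no moment above the second. As a result the total variation bound loses the
factor $d^{7/2}$, the restriction $\eta_1\leqslant cd^{-2}$, all conditions on
third derivatives, and the term $N^{-1/2}$, which \cite{GWXY} expected to be
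difficult to remove.

(3) \emph{What is borrowed.} We keep from \cite{GWXY} the Lindeberg
decomposition and the Gaussian smoothing of the gradient noise, the latter in the
dimension-free form of \cite[Theorem 2.4]{PW}. So the Wasserstein argument is
a shortened version of the original. Lemmas~\ref{lem:grad} and \ref{lem:shift}
use the methods of \cite{GW} and \cite{Wan} respectively. We also reprove the
contraction of the diffusion, without Schuh's explicit rate, by a Harris argument
in the style of \cite{HM,EM}. Beyond textbook facts, the only results quoted
without proof are the two entropy inequalities in Lemma~\ref{lem:girsanov}.

\subsection{Structure of the Paper}
Section~\ref{sec:main} states the theorems and compares them with those of
\cite{GWXY}. Section~\ref{sec:aux} lists five lemmas, from which
Section~\ref{sec:proofs} derives the theorems. Appendix~\ref{app:A} records three
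standard facts, and Appendix~\ref{app:B} proves the five lemmas.

\section{Preliminary and Main Results}\label{sec:main}

\subsection{Notations and Assumptions}
Points of $\R^{2d}$ are written $\bfy=(\bfm,\bfx)$, and $|\cdot|$ is the
Euclidean norm. For $g\colon\R^{2d}\to\R$, let $\lip{g}$ be its Lipschitz
constant, and let $[g]_{\bfm}$ and $[g]_{\bfx}$ be its Lipschitz constants in one
variable, uniformly in the other. The solution of \eqref{eq:sde} started from
$\bfy$ is $\bfY_t^{\bfy}$, and $\sP_th(\bfy)=\E h(\bfY_t^{\bfy})$. A distance
between random elements means the distance between their laws:
\[
  \dW(Z,Z')=\sup_{\lip{h}\leqslant1}|\E h(Z)-\E h(Z')|,\qquad
  \dTV(Z,Z')=\sup_{|h|\leqslant1}|\E h(Z)-\E h(Z')|.
\]
Thus $\dTV\leqslant2$, as in \cite{GWXY}. Each of the next four assumptions is
implied by the assumption with the same number there.

\begin{assumption}\label{A1}
There are $L,a,b>0$ and $B\geqslant0$ such that $|\nabla f(\zero)|\leqslant B$
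and, for all $\bfx,\bfx'$,
\begin{gather*}
  |\nabla f(\bfx)-\nabla f(\bfx')|\leqslant L|\bfx-\bfx'|,\\
  \langle\bfx-\bfx',\nabla f(\bfx)-\nabla f(\bfx')\rangle
  \geqslant a|\bfx-\bfx'|^2-b.
\end{gather*}
\end{assumption}

\begin{assumption}\label{A2}
For all $\bfx$, we have $\E\nabla F(\bfx,\xi)=\nabla f(\bfx)$ and
$\E|\nabla F(\bfx,\xi)-\nabla f(\bfx)|^2\leqslant A_0^2$.
\end{assumption}

The condition on the steps involves a contraction rate. Fix \emph{any}
$C_0,\theta>0$ such that, for all Lipschitz $h$,
\begin{equation}\label{eq:contr}
  \lip{\sP_th}\leqslant C_0\e^{-\theta t}\lip{h},\qquad t\geqslant0.
\end{equation}
Lemma~\ref{lem:contr} provides such constants, independent of $d$, when
$\gamma>L/\sqrt a$. Those which \cite{GWXY} takes from \cite[Theorem 5]{Sch} are
an equally valid choice.

\begin{assumption}\label{A3}
There is $\omega\in(0,2\theta)$ such that
$0\leqslant\eta_{k-1}-\eta_k\leqslant\omega\eta_k^2$ for all $k\geqslant2$.
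\end{assumption}

\begin{assumption}\label{A4}
For all $\bfx,\bfx'$, we have
$\E|\nabla F(\bfx,\xi)-\nabla F(\bfx',\xi)|^2\leqslant B_1^2|\bfx-\bfx'|^2$.
\end{assumption}

Assumption~\ref{A4} is needed only for total variation. It follows from the bound
$\E\sup_{\bfx}\|\nabla^2F(\bfx,\xi)\|_{\mathrm{op}}^8\leqslant B_1^8$ imposed in
\cite{GWXY}.

\subsection{Main Results}
Positive constants $c,C$ may change at each occurrence. They depend only on
$\gamma,\beta,C_0,\theta$ and the constants in the assumptions in force. In
particular they do not depend on $d$, $N$, $n$, $\bfy_0$ or the sequence
$(\eta_k)$. Put
\[
  D=\sqrt{|\bfy_0|^2+d}.
\]

\begin{theorem}\label{thm:W}
Let Assumptions \ref{A1}--\ref{A3} hold and let $\gamma>L/\sqrt a$. There are
$c,C>0$ such that, if $\eta_1\leqslant c$, then
\[
  \dW(\bfY_{t_n},\bfy_n)\leqslant CD\sqrt{\eta_n},\qquad n\geqslant1.
\]
\end{theorem}

\begin{theorem}\label{thm:TV}
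Let Assumptions \ref{A1}--\ref{A4} hold and let $\gamma>L/\sqrt a$. There are
$c,C>0$ such that, if $\eta_1\leqslant c$, then
\[
  \dTV(\bfY_{t_n},\bfy_n)\leqslant CD\sqrt{\frac{\eta_n}{t_n\wedge1}},
  \qquad n\geqslant1.
\]
\end{theorem}

\begin{remark}
(i) In \cite{GWXY} it is assumed that $f\geqslant0$ and
$\gamma>\sqrt2(2L+a)/\sqrt a$. The bounds in Theorems 1 and 2 there are
\begin{equation}\label{eq:old}
  C\sqrt{\mathcal V(\bfy_0)+d}\,\Big(1+\frac1N\Big)\sqrt{\eta_n}
  \quad\text{and}\quad
  Cd^{7/2}\sqrt{\mathcal V(\bfy_0)+d}\,\Big(\sqrt{\eta_n}+\frac1{\sqrt N}\Big),
\end{equation}
where
$\mathcal V(\bfy)=f(\bfx)+\frac14(|\bfm|^2+|\bfm+\gamma\bfx|^2-\lambda\gamma^2|\bfx|^2)$
and $0<\lambda\leqslant\frac14$. Since
$\mathcal V(\bfy)\geqslant\frac18(|\bfm|^2+|\bfm+\gamma\bfx|^2)$, we have
$D\leqslant C\sqrt{\mathcal V(\bfy_0)+d}$. Hence Theorem~\ref{thm:W} gives the
first bound for every $n$. Theorem~\ref{thm:TV} gives the second whenever
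$t_n\geqslant d^{-7}$, and in particular whenever $t_n\geqslant1$. It gives the
second bound for every $n$ if $C$ is allowed to depend on $\eta_1$, because
$t_n\geqslant\eta_1$.

(ii) The second bound is stated in \cite{GWXY} for every $n$, but with a constant
independent of the steps it fails at $n=1$. Take $d=1$, $F(x,\xi)=x^2/2$,
$\gamma=5$, $\bfy_0=\zero$ and $\eta_k\equiv\eta$. Then $x_1=0$, while $X_\eta$ is
a nondegenerate Gaussian variable. The distance equals $2$, although the bound
tends to $0$ as $\eta\to0$ and $N\to\infty$. So some correction at small times is
necessary. The proof in \cite{GWXY} uses a time interval of fixed length before
each $t_k>t_n-1$, so for small steps it requires $t_n>1$.

(iii) Apart from monotonicity, Assumption~\ref{A3} is used only through the first
inequality of Lemma~\ref{lem:steps}. The steps $\eta_k=\eta k^{-\alpha}$, with
$0<\alpha<1$ and $\eta\leqslant c$, satisfy the assumption for large $k$, and
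hence satisfy that inequality up to a constant factor. Both theorems therefore
hold for them, with $C$ depending also on $\eta$ and $\alpha$.
\end{remark}

\section{Auxiliary Lemmas}\label{sec:aux}

From now on Assumptions \ref{A1} and \ref{A2} hold, $\gamma>L/\sqrt a$, and
$\eta_k\leqslant\eta_1\leqslant c$, where $c\leqslant1/16$ is fixed in the proof
of Lemma~\ref{lem:mom}. Write
\begin{gather*}
  \bfU(\bfy)=-\gamma\bfm-\nabla f(\bfx),\qquad
  \Lam_k=\nabla f(\bfx_{k-1})-\bfG_k(\bfx_{k-1}),\\
  \bfW^k_t=\bfB_{t_{k-1}+t}-\bfB_{t_{k-1}}\quad(0\leqslant t\leqslant\eta_k),
  \qquad \bfJ_k=\beta\int_0^{\eta_k}\bfW^k_t\dd t.
\end{gather*}
The path $\bfW^k$ is independent of $(\bfy_{k-1},\Lam_k)$, and
\begin{equation}\label{eq:noise}
  \E[\Lam_k\mid\bfy_{k-1}]=\zero,\qquad
  \E|\Lam_k|^2\leqslant A_0^2/N,\qquad
  \E|\bfJ_k|\leqslant\beta\sqrt d\,\eta_k^{3/2}.
\end{equation}
Let $(\bfZ^k_t)_{0\leqslant t\leqslant\eta_k}$ be the solution of \eqref{eq:sde}
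started from $\bfy_{k-1}$ and driven by $\bfW^k$.

\subsection{Moments Estimates}

\begin{lemma}\label{lem:mom}
For all $k\geqslant1$ and $0\leqslant t\leqslant\eta_k$,
\[
  \E|\bfZ^k_t-\bfy_{k-1}|^2\leqslant CD^2t,\qquad
  \E|\bfU(\bfZ^k_t)|^2\leqslant CD^2.
\]
\end{lemma}

\subsection{Auxiliary Lemmas for $1$-Wasserstein Distance}
We pass from $\bfy_k$ to $\bfZ^k_{\eta_k}$ through two intermediate points. Let
\[
  \Phi_k(\bfy)=\big(\bfm+\eta_k\bfU(\bfy)+\beta\bfW^k_{\eta_k},\
  \bfx+\eta_k\bfm\big)
\]
be the Euler step with the exact gradient, and set
\[
  \bar\bfy_k=\Phi_k(\bfy_{k-1}),\qquad
  \hat\bfy_k=\Phi_k\big(\bfy_{k-1}+(\zero,\bfJ_k)\big).
\]

\begin{lemma}\label{lem:local}
For every Lipschitz function $g$ and every $k\geqslant1$,
\begin{align}
  |\E g(\bfy_k)-\E g(\bar\bfy_k)|
    &\leqslant CN^{-1}[g]_{\bfm}\,\eta_k^{3/2},\label{eq:loc1}\\
  |\E g(\bar\bfy_k)-\E g(\hat\bfy_k)|
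    &\leqslant CD\lip{g}\,\eta_k^{3/2},\label{eq:loc2}\\
  |\E g(\hat\bfy_k)-\E g(\bfZ^k_{\eta_k})|
    &\leqslant CD\big([g]_{\bfm}\,\eta_k^{3/2}+[g]_{\bfx}\,\eta_k^2\big).
    \label{eq:loc3}
\end{align}
\end{lemma}

\begin{lemma}\label{lem:contr}
There are $C_0,\theta>0$, depending only on $L,a,b,\gamma,\beta$, for which
\eqref{eq:contr} holds.
\end{lemma}

\subsection{Auxiliary Lemmas for Total Variation Distance}
For $r\geqslant0$ let $\Psi(r)=2\sqrt{1-\e^{-r/2}}$. This function is increasing
and concave, and it satisfies $\Psi(r)<2$ and $\Psi(r)\leqslant\sqrt{2r}$. The
first lemma moves the initial point of the diffusion, and the second moves the
terminal point of the chain.

\begin{lemma}\label{lem:grad}
There is $C=C(L,\gamma,\beta)$ such that, for $0<s\leqslant1$ and all
$\bfy,\bfu,\bfv$,
\[
  \dTV\big(\bfY_s^{\bfy},\bfY_s^{\bfy+(\bfu,\bfv)}\big)
  \leqslant\Psi\big(Cs^{-1}|\bfu|^2+Cs^{-3}|\bfv|^2\big).
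\]
In particular, if $|h|\leqslant1$, then $[\sP_sh]_{\bfm}\leqslant Cs^{-1/2}$ and
$[\sP_sh]_{\bfx}\leqslant Cs^{-3/2}$.
\end{lemma}

\begin{lemma}\label{lem:shift}
Let Assumption \ref{A4} hold and let $4\eta_1\leqslant\sigma\leqslant t_k\wedge1$.
Then, for all $\bfv\in\R^d$,
\[
  \dTV\big(\bfy_k+(\zero,\bfv),\bfy_k\big)\leqslant C\sigma^{-3/2}|\bfv|.
\]
\end{lemma}

\section{Proofs of the Main Results}\label{sec:proofs}

Fix $n\geqslant1$ and a Borel function $h$ which is Lipschitz or bounded. Put
\[
  \tau=t_n\wedge1,\qquad s_k=t_n-t_k,\qquad g_k=\sP_{s_k}h.
\]
The Markov property gives $\E g_k(\bfZ^k_{\eta_k})=\E g_{k-1}(\bfy_{k-1})$, so
\begin{equation}\label{eq:tele}
  \E h(\bfY_{t_n})-\E h(\bfy_n)=\sum_{k=1}^n\Delta_k,\qquad
  \Delta_k=\E g_k(\bfZ^k_{\eta_k})-\E g_k(\bfy_k).
\end{equation}
Whenever $g_k$ is Lipschitz, adding the three bounds of Lemma~\ref{lem:local}
yields
\begin{equation}\label{eq:Delta}
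  |\Delta_k|\leqslant CD\lip{g_k}\,\eta_k^{3/2}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:W}}
If $\lip{h}\leqslant1$, then $\lip{g_k}\leqslant C_0\e^{-\theta s_k}$ by
\eqref{eq:contr}. By \eqref{eq:Delta} and Lemma~\ref{lem:steps},
$\sum_k|\Delta_k|\leqslant CD\sum_k\eta_k^{3/2}\e^{-\theta s_k}
\leqslant CD\sqrt{\eta_n}$. \qed

\subsection{Proof of Theorem \ref{thm:TV}}
If $\tau<16\eta_1$, then $t_n<1$, and Lemma~\ref{lem:steps} gives
$\eta_n\geqslant\e^{-\omega}\eta_1>\e^{-\omega}\tau/16$. The claim then follows
from $\dTV\leqslant2$. So assume $\tau\geqslant16\eta_1$, and let $|h|\leqslant1$.

\medskip
\emph{Early steps: $s_k\geqslant\tau/2$.} Here
$g_k=\sP_{s_k-\tau/2}\sP_{\tau/2}h$. By Lemma~\ref{lem:grad}, \eqref{eq:contr}
and \eqref{eq:Delta},
\begin{equation}\label{eq:early}
  |\Delta_k|\leqslant CD\tau^{-3/2}\eta_k^{3/2}\e^{-\theta s_k}.
\end{equation}

\emph{Late steps: $s_k<\tau/2$.} Now $t_{k-1}=t_n-s_k-\eta_k\geqslant\tau/4$, so
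Lemma~\ref{lem:shift} applies to $\bfy_{k-1}$ with $\sigma=\tau/4$. Conditioning
on $\bfW^k$ fixes $\bfJ_k$ and leaves the law of $\bfy_{k-1}$ unchanged.
Therefore
\begin{equation}\label{eq:key}
\begin{split}
  \dTV\Big(\big(\bfy_{k-1}+(\zero,\bfJ_k),\bfW^k\big),
  \big(\bfy_{k-1},\bfW^k\big)\Big)
  &\leqslant C\tau^{-3/2}\,\E|\bfJ_k|\\
  &\leqslant CD\tau^{-3/2}\eta_k^{3/2}.
\end{split}
\end{equation}
The points $\hat\bfy_k$ and $\bar\bfy_k$ are the images of these two pairs under
one and the same map. As $|g_k|\leqslant1$, we may use \eqref{eq:key} in place of
\eqref{eq:loc2}. For $k<n$, we combine it with \eqref{eq:loc1}, \eqref{eq:loc3}
and Lemma~\ref{lem:grad} to get
\begin{equation}\label{eq:late}
  |\Delta_k|\leqslant CD\big(\tau^{-3/2}\eta_k^{3/2}
  +\eta_k^{3/2}s_k^{-1/2}+\eta_k^2s_k^{-3/2}\big).
\end{equation}

\emph{The last step.} For $k=n$ there is no time left for smoothing, but we can
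afford to remove the force altogether. Write $\eta=\eta_n$, $\bfW=\bfW^n$ and
$\bfy_{n-1}=(\bfm,\bfx)$, and absorb the force into the noise by setting
\[
  \bfW'_t=\bfW_t+\frac t\beta\big(\bfU(\bfy_{n-1})+\Lam_n\big),\qquad
  \bfW''_t=\bfW_t+\frac1\beta\int_0^t\bfU(\bfZ^n_s)\dd s.
\]
Then
\[
  \bfy_n=\big(\bfm+\beta\bfW'_\eta,\ \bfx+\eta\bfm\big),\qquad
  \bfZ^n_\eta=\Big(\bfm+\beta\bfW''_\eta,\
  \bfx+\eta\bfm+\beta\int_0^\eta\bfW''_t\dd t\Big).
\]
Apply Lemma~\ref{lem:girsanov} with $S=(\bfy_{n-1},\Lam_n)$. By
Lemma~\ref{lem:mom} and \eqref{eq:noise}, replacing $\bfW'$ and $\bfW''$ by
$\bfW$ changes each of these two laws by at most $CD\sqrt\eta$ in total
variation. The resulting points are $(\bfm+\beta\bfW_\eta,\bfx+\eta\bfm)$ and
$(\bfm+\beta\bfW_\eta,\bfx+\bfJ_n+\eta\bfm)$, which \eqref{eq:key} compares. Hence
\begin{equation}\label{eq:last}
  |\Delta_n|\leqslant CD\big(\tau^{-3/2}\eta_n^{3/2}+\sqrt{\eta_n}\big).
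\end{equation}

\emph{Summation.} For late steps, $\e^{-\theta s_k}\geqslant\e^{-\theta}$. So, by
Lemma~\ref{lem:steps}, the terms containing $\tau^{-3/2}$ in \eqref{eq:early},
\eqref{eq:late} and \eqref{eq:last} add up to at most $CD\sqrt{\eta_n/\tau}$. For
a late step $k=n-j$ we also have $\eta_k\leqslant\e^{\omega}\eta_n$ and
$j\eta_n\leqslant s_k\leqslant1$. The other terms thus add up to at most
\[
  CD\sqrt{\eta_n}+CD\sum_{1\leqslant j\leqslant1/\eta_n}
  \big(\eta_nj^{-1/2}+\sqrt{\eta_n}\,j^{-3/2}\big)\leqslant CD\sqrt{\eta_n}.
\]
In view of \eqref{eq:tele}, this proves the theorem. \qed

\appendix

\section{Supporting Lemmas}\label{app:A}

The first lemma is the form in which we use Girsanov's theorem.

\begin{lemma}\label{lem:girsanov}
Let $\bfW$ be a Brownian motion on $[0,T]$ and $S$ a random element independent
of it. Let $\bfw$ be progressively measurable for the filtration
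$\sigma(S,\bfW_s:s\leqslant t)$, with
$\mathcal E=\E\int_0^T|\bfw_t|^2\dd t<\infty$. Then
\[
  \dTV\Big(\big(S,\bfW+\textstyle\int_0^{\cdot}\bfw_t\dd t\big),(S,\bfW)\Big)
  \leqslant\Psi(\mathcal E)\leqslant\sqrt{2\mathcal E}.
\]
\end{lemma}

\begin{proof}
Suppose first that $S$ is constant. The law of $\bfW+\int_0^\cdot\bfw_t\dd t$ has
relative entropy $H\leqslant\mathcal E/2$ with respect to Wiener measure
\cite[Proposition 1]{Leh}. The Bretagnolle--Huber inequality (\cite{BH}, see
\cite[Section 2.4]{Tsy}) states that two laws with relative entropy $H$ satisfy
$\dTV\leqslant2\sqrt{1-\e^{-H}}$. For general $S$, condition on $S$ and use the
concavity of $\Psi$.
\end{proof}

Let $\bfb(\bfy)=(\bfU(\bfy),\bfm)$ be the drift of \eqref{eq:sde}. As is usual at
large friction \cite{DR,Sch}, we use a twisted norm,
\[
  \|\bfy\|^2=|\bfm|^2+|\bfm+\gamma\bfx|^2,
\]
with inner product $\langle\cdot,\cdot\rangle_*$. It is equivalent to $|\cdot|$,
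with constants depending only on $\gamma$.

\begin{lemma}\label{lem:diss}
There is $\kappa=\kappa(L,a,\gamma)>0$ such that, for all $\bfy,\bfy'$,
\[
  \langle\bfy-\bfy',\bfb(\bfy)-\bfb(\bfy')\rangle_*
  \leqslant-\kappa\|\bfy-\bfy'\|^2+\gamma b.
\]
\end{lemma}

\begin{proof}
Put $\bfy-\bfy'=(\bfu,\bfv)$ and $\bfq=\nabla f(\bfx)-\nabla f(\bfx')$. The left
side equals
\[
  -\langle\bfu,\gamma\bfu+\bfq\rangle-\langle\bfu+\gamma\bfv,\bfq\rangle
  \leqslant-\gamma|\bfu|^2+2L|\bfu||\bfv|-\gamma a|\bfv|^2+\gamma b.
\]
The quadratic form in $(|\bfu|,|\bfv|)$ is negative definite because
$L^2<\gamma^2a$.
\end{proof}

\begin{lemma}\label{lem:steps}
Under Assumption \ref{A3}, $\eta_k\leqslant\eta_n\e^{\omega(t_n-t_k)}$ for
$1\leqslant k\leqslant n$, and
\[
  \sum_{k=1}^n\eta_k^{3/2}\e^{-\theta(t_n-t_k)}
  \leqslant C(t_n\wedge1)\sqrt{\eta_n}.
\]
\end{lemma}

\begin{proof}
Iterating $\eta_{k-1}\leqslant\eta_k\e^{\omega\eta_k}$ gives the first claim. Let
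$\delta=\theta-\omega/2>0$. Since $\eta_k\leqslant1$, the sum is then at most
\[
  \sqrt{\eta_n}\sum_{k=1}^n\eta_k\e^{-\delta(t_n-t_k)}
  \leqslant\e^{\delta}\sqrt{\eta_n}\int_0^{t_n}\e^{-\delta s}\dd s.\qedhere
\]
\end{proof}

\section{Proofs of Auxiliary Lemmas}\label{app:B}

\subsection{Proofs of the Moments and One-Step Estimates}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:mom}}]
We have $\|\bfb(\bfy)\|\leqslant C(1+\|\bfy\|)$. Lemma~\ref{lem:diss} with
$\bfy'=\zero$ gives
$\langle\bfy,\bfb(\bfy)\rangle_*\leqslant-\frac34\kappa\|\bfy\|^2+C$. So there is
$c\leqslant\min(1/16,1/\kappa)$ such that
\[
  \|\bfy+\eta\bfb(\bfy)\|^2\leqslant(1-\kappa\eta)\|\bfy\|^2+C\eta,
  \qquad 0<\eta\leqslant c.
\]
Now
$\bfy_k=\bfy_{k-1}+\eta_k\bfb(\bfy_{k-1})+(\eta_k\Lam_k+\beta\bfW^k_{\eta_k},\zero)$,
and the last term is centred given $\bfy_{k-1}$. Hence
\[
  \E\|\bfy_k\|^2\leqslant(1-\kappa\eta_k)\E\|\bfy_{k-1}\|^2+Cd\eta_k,
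\]
and by induction $\E\|\bfy_k\|^2\leqslant\max(\|\bfy_0\|^2,Cd/\kappa)$. In
particular $\E|\bfb(\bfy_{k-1})|^2\leqslant CD^2$. As $\bfb$ is Lipschitz, the
integral form of \eqref{eq:sde} now gives
\[
  \E|\bfZ^k_t-\bfy_{k-1}|^2\leqslant CD^2t
  +C\int_0^t\E|\bfZ^k_s-\bfy_{k-1}|^2\dd s.
\]
Gronwall's inequality yields the first bound. The second follows because $\bfU$
is Lipschitz.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:local}}]
Write $\eta=\eta_k$. For \eqref{eq:loc1}, condition on $\bfy_{k-1}$ and let
$\psi(\bfz)=\E g(\bar\bfy_k+(\bfz,\zero))$, where the expectation is over
$\bfW^k_\eta$. Differentiating the Gaussian density gives, for a unit vector
$\bfu$,
\[
  \langle\nabla\psi(\bfz),\bfu\rangle=\frac1{\beta\eta}
  \E\big[g\big(\bar\bfy_k+(\bfz,\zero)\big)\langle\bfW^k_\eta,\bfu\rangle\big].
\]
So $\nabla\psi$ is Lipschitz with constant $[g]_{\bfm}/(\beta\sqrt\eta)$, and
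\[
  \big|\psi(\eta\Lam_k)-\psi(\zero)-\eta\langle\nabla\psi(\zero),\Lam_k\rangle\big|
  \leqslant\frac{[g]_{\bfm}}{2\beta}\,\eta^{3/2}|\Lam_k|^2.
\]
Since $\bfy_k=\bar\bfy_k+(\eta\Lam_k,\zero)$, taking expectations and using
\eqref{eq:noise} proves \eqref{eq:loc1}.

Next, $|\hat\bfy_k-\bar\bfy_k|\leqslant(1+L\eta)|\bfJ_k|$, which gives
\eqref{eq:loc2}. Finally, integrating \eqref{eq:sde} shows that
\[
  \bfZ^k_\eta-\hat\bfy_k=\Big(\int_0^\eta\big[\bfU(\bfZ^k_t)
  -\bfU\big(\bfy_{k-1}+(\zero,\bfJ_k)\big)\big]\dd t,\
  \int_0^\eta(\eta-t)\bfU(\bfZ^k_t)\dd t\Big).
\]
By Lemma~\ref{lem:mom} and \eqref{eq:noise}, the expected norms of the two
components are at most $CD\eta^{3/2}$ and $CD\eta^2$. This proves
\eqref{eq:loc3}.
\end{proof}

\subsection{Proofs of the Lemmas for Total Variation Distance}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:grad}}]
Let $\chi(r)=1-3r^2+2r^3$ and $\bfp_t=\chi(t/s)(\bfv+t\bfu)$ for
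$0\leqslant t\leqslant s$. The pair $(\dot\bfp_t,\bfp_t)$ goes from $(\bfu,\bfv)$
to $(\zero,\zero)$, and
\[
  |\bfp_t|+|\dot\bfp_t|+|\ddot\bfp_t|\leqslant Cs^{-2}(s|\bfu|+|\bfv|).
\]
Thus $\widetilde\bfY_t=\bfY^{\bfy}_t+(\dot\bfp_t,\bfp_t)$ starts from
$\bfy+(\bfu,\bfv)$ and ends at $\bfY^{\bfy}_s$. It solves \eqref{eq:sde} with
$\bfB$ replaced by $\bfB+\int_0^\cdot\bfw_t\dd t$, where
\[
  \beta\bfw_t=\ddot\bfp_t+\bfU(\bfY^{\bfy}_t)-\bfU(\widetilde\bfY_t).
\]
As $\bfU$ is Lipschitz,
$\int_0^s|\bfw_t|^2\dd t\leqslant C(s^{-1}|\bfu|^2+s^{-3}|\bfv|^2)$. The solution
of \eqref{eq:sde} is a continuous function of the driving path, so
Lemma~\ref{lem:girsanov} gives the claim.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:shift}}]
Let $\phi(t)=\big(\min(t-t_k+\sigma,\,t_k-t)\big)_+$ be the tent function on
$[t_k-\sigma,t_k]$, and put $I_j=\sum_{i=1}^j\eta_i\phi(t_{i-1})$. Since $\phi$ is
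$1$-Lipschitz and $\eta_i\leqslant\sigma/4$,
\[
  I_k\geqslant\int_0^{t_k}\big(\phi(t)-\sigma/4\big)_+\dd t=\sigma^2/16.
\]
For $0\leqslant j\leqslant k$ define the deterministic vectors
\[
  \bfu_j=\frac{\phi(t_j)}{I_k}\,\bfv,\qquad \bfv_j=\frac{I_j}{I_k}\,\bfv.
\]
They satisfy $\bfv_j=\bfv_{j-1}+\eta_j\bfu_{j-1}$, and $(\bfu_j,\bfv_j)$ goes from
$(\zero,\zero)$ to $(\zero,\bfv)$. Thus $\bfy_j+(\bfu_j,\bfv_j)$ starts from
$\bfy_0$ and ends at $\bfy_k+(\zero,\bfv)$. It solves \eqref{eq:sgdm} with the
same samples and with $\bfB$ replaced by $\bfB+\int_0^\cdot\bfw_t\dd t$, where,
for $t_{j-1}<t\leqslant t_j$,
\[
  \beta\bfw_t=\frac{\bfu_j-\bfu_{j-1}}{\eta_j}+\gamma\bfu_{j-1}
  +\bfG_j(\bfx_{j-1}+\bfv_{j-1})-\bfG_j(\bfx_{j-1}).
\]
This vector depends only on the samples and on $\bfB$ up to time $t_{j-1}$. Its
first two terms are bounded by $C\sigma^{-2}|\bfv|$. The remaining difference has
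second moment at most $B_1^2|\bfv|^2$ by Assumption~\ref{A4}, because $\bfG_j$ is
independent of $\bfx_{j-1}$. Moreover $\bfw_t=\zero$ for
$t\leqslant t_k-\sigma-\eta_1$. Hence
$\E\int_0^{t_k}|\bfw_t|^2\dd t\leqslant C\sigma^{-3}|\bfv|^2$. Apply
Lemma~\ref{lem:girsanov}, with $S$ the family of all samples.
\end{proof}

\subsection{Proof of the Contraction Estimate}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:contr}}]
In this proof, constants depend only on $L,a,b,\gamma,\beta$. Drive
$\bfY^{\bfy}$ and $\bfY^{\bfy'}$ by the same Brownian motion, so that their
difference is differentiable in time, and write $r=\|\bfy-\bfy'\|$. Since $\bfb$
is Lipschitz, Gronwall's inequality gives
\begin{equation}\label{eq:short}
  \lip{\sP_sg}\leqslant C\lip{g},\qquad 0\leqslant s\leqslant1.
\end{equation}
Using Lemma~\ref{lem:diss} instead, it gives
\[
  \|\bfY_1^{\bfy}-\bfY_1^{\bfy'}\|\leqslant\alpha r+R_0,\qquad
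  \alpha=\e^{-\kappa},\quad R_0=\sqrt{\gamma b/\kappa}.
\]
Let $R=2R_0/(1-\alpha)$. By Lemma~\ref{lem:grad} there is $\varepsilon\in(0,1)$
such that $\dTV(\bfY_1^{\bfy},\bfY_1^{\bfy'})\leqslant2(1-\varepsilon)$ whenever
$r\leqslant R$. Set $K=2R_0/\varepsilon$, and let $\mathcal H$ be the class of
Borel functions with $|h(\bfy)-h(\bfy')|\leqslant\|\bfy-\bfy'\|+K$ for all
$\bfy,\bfy'$.

For $h\in\mathcal H$, the function
$h_1(\bfy)=\inf_{\bfz}\{h(\bfz)+\|\bfy-\bfz\|\}$ is $1$-Lipschitz for $\|\cdot\|$,
and $h_2=h-h_1$ takes values in $[0,K]$. Estimating the two parts separately,
\[
  |\sP_1h(\bfy)-\sP_1h(\bfy')|\leqslant
  \alpha r+R_0+K\big(1-\varepsilon\mathbf 1_{\{r\leqslant R\}}\big).
\]
For $r\leqslant R$, the right side equals $\alpha r+(1-\varepsilon/2)K$. For
$r>R$, it is at most $r+K-(1-\alpha)r/2$, and $r\geqslant\frac R{R+K}(r+K)$. In
both cases it is at most $\e^{-\theta}(r+K)$ for a constant $\theta>0$. Thus
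$\sP_j\mathcal H\subset\e^{-\theta j}\mathcal H$ for every integer $j\geqslant0$.

Applying \eqref{eq:short} to $h_1$ and Lemma~\ref{lem:grad} to $h_2$, we also get
$\lip{\sP_1h}\leqslant C$ for all $h\in\mathcal H$. Consequently
$\lip{\sP_{j+1}h}\leqslant C\e^{-\theta j}$ for $h\in\mathcal H$. The class
$\mathcal H$ contains every function that is $1$-Lipschitz for $\|\cdot\|$, so
\eqref{eq:contr} holds at integer times. By \eqref{eq:short} it holds for all
$t\geqslant0$.
\end{proof}

\end{document}
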